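# Limits of algebraic signatures of non-convex codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Curto, Gross, Jeffries, Morrison, Rosen, Shiu and Youngs gave conditions on the canonical form of a neural ideal that force a local obstruction to convexity. They observed that some obstructions do not arise from a single element of the canonical form, and they asked for signatures that detect intermediate homology. We prove limits in both directions.

Suppose that each element of the canonical form has degree at most $d$ and at most $t$ factors $1-x_i$, where $2\le t<d$. If the code has a local obstruction visible in homology, then it has one generated by at most $t$ elements and involving at most $d+(t-1)(d-2)$ neurons. Both bounds are attained by codes whose proper restrictions are all convex. For arbitrary local obstructions, the worst case is $\Theta(t^3)$ elements and $\Theta(dt^3)$ neurons.

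The known signature for disconnected links is complete when the monomials in the canonical form are quadratic. When cubic monomials are allowed, no polynomial-time signature is complete unless $\mathsf P=\mathsf{NP}$. Finally, unless the polynomial hierarchy collapses, no signature with efficiently checkable certificates detects all codes with intermediate homology.

**Keywords:** convex codes, neural ideal, canonical form, local obstructions, Helly-type theorems, computational complexity

## 1 Introduction

A neural code is *convex* if it records the regions cut out by a family of open convex sets. The basic tool for proving that a code is not convex is a *local obstruction* [8, 11]: an intersection of the sets is covered by other sets, and the nerve of that cover is not contractible. Curto et al. [9] showed that certain local obstructions can be read from the canonical form of the neural ideal. Each of their *algebraic signatures* starts from one element of the canonical form and tests whether the associated nerve is disconnected or is a hollow simplex.

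They identified two gaps in this method. First, a code can have a local obstruction although no single element of the canonical form gives one [9, Example 2.6]. How many elements must then be combined? Second, their signatures see only the lowest and highest homology groups of the nerve, and they asked for signatures of the intermediate groups. We answer the first question exactly for homological obstructions, and up to a constant factor in general. Under standard complexity assumptions, we show that the second has no efficient and complete solution.

Section 1.1 gives background, Section 1.2 states the results and compares them with earlier work, and Section 1.3 gives examples. Section 2 proves the upper bounds, and Section 3 constructs codes that match them. Section 4 proves the complexity lower bounds.

### 1.1 Background

**Codes and canonical forms.** A *code* is a family $\mathcal C\subseteq 2^{[n]}$, and we always assume $\emptyset\in\mathcal C$. Its simplicial complex $\Delta=\Delta(\mathcal C)$ consists of all subsets of codewords. For disjoint $\sigma,\tau\subseteq[n]$, write
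$$x_\sigma=\prod_{i\in\sigma}x_i,\qquad f_{\sigma,\tau}=x_\sigma\prod_{i\in\tau}(1-x_i)\in\mathbb F_2[x_1,\dots,x_n].$$

We say that $\tau$ *covers* $\sigma$ if every codeword containing $\sigma$ meets $\tau$. This holds exactly when $f_{\sigma,\tau}$ lies in the neural ideal $J_{\mathcal C}$ [10]. The *canonical form* $\mathrm{CF}(J_{\mathcal C})$ consists of the $f_{\sigma,\tau}$ for the inclusion-minimal covering pairs $(\sigma,\tau)$, and its common zeros are the codewords. It has two parts:

- $\mathrm{CF}^1$ consists of the monomials $x_\omega$, where $\omega$ is a minimal non-face of $\Delta$.
- $\mathrm{CF}^2$ consists of the elements with $\tau\ne\emptyset$.

The *degree* of $\mathcal C$ is the largest value of $|\sigma|+|\tau|$ in its canonical form. Its *width* is the largest value of $|\tau|$. The codes of width at most one are the intersection-complete codes, and they are convex [9, Theorem 1.9].

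**Convex codes.** The code $\mathcal C$ is *convex* if there are open convex sets $U_1,\dots,U_n$ in some $\mathbb R^D$ whose membership patterns $\{i: z\in U_i\}$, for $z\in\mathbb R^D$, are exactly the codewords. We use two results of Cruz, Giusti, Itskov and Kronholm.

**Theorem 1.1** ([7, Theorems 1.2 and 1.3]).

(a) If $\mathcal C$ contains every intersection of facets of $\Delta(\mathcal C)$, then $\mathcal C$ is convex.

(b) If $\mathcal D$ is convex and $\mathcal D\subseteq\mathcal C\subseteq\Delta(\mathcal D)$, then $\mathcal C$ is convex.

**Local obstructions.** For a face $\sigma$ and a set $\tau$ disjoint from it, the *link* of the pair is
$$L(\sigma,\tau)=\{\omega\subseteq\tau:\sigma\cup\omega\in\Delta\}.$$
For $\tau\neq\emptyset$, the pair is a *receptive field (RF) relationship* if $\tau$ covers $\sigma$ and every element of $\tau$ is a vertex of the link. An RF relationship is a *local obstruction* if its link is not contractible. Convex codes have no local obstructions [8, 11].

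We call an obstruction *homological* if its link has nonzero reduced integral homology. This is equivalent to having nonzero reduced homology over some field. Homology in degree $k$ is *intermediate* if $0<k<|\tau|-2$. A code *has a disconnected link* if some RF relationship does.

A code has a *CF-detectable* obstruction if some $f_{\sigma,\tau}\in\mathrm{CF}^2$ has a non-contractible link. In [9], signature A-2 says that one of these links is disconnected, and A-4 says that one is a hollow simplex. Condition C-1 says that all of them are full simplices.

**Restrictions.** For $S\subseteq[n]$, put $\mathcal C|_S=\{c\cap S:c\in\mathcal C\}$. Faces and covering pairs inside $S$ are the same for $\mathcal C$ and $\mathcal C|_S$. Hence the canonical form elements and the local obstructions of $\mathcal C|_S$ are those of $\mathcal C$ that involve only neurons of $S$. Restrictions of convex codes are convex.

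### 1.2 Summary of main results

**The size of a local obstruction.** We first describe how several elements of the canonical form can be combined.

**Definition 1.2.** The pair *generated* by $f_{\sigma_0,\tau}\in\mathrm{CF}^2$ and $x_{\omega_1},\dots,x_{\omega_r}\in\mathrm{CF}^1$ is $(\sigma,\tau)$, where
$$\sigma=\sigma_0\cup(\omega_1\setminus\tau)\cup\dots\cup(\omega_r\setminus\tau).$$
More generally, a subset of $\mathrm{CF}(J_{\mathcal C})$ *carries* a pair $(\sigma,\tau)$ if every neuron of $\sigma\cup\tau$ occurs in one of its elements.

The case $r=0$ is the one studied in [9]. Our upper bounds produce generated obstructions. Our lower bounds apply to all carrying sets, so they do not depend on this particular rule for combining elements.

**Theorem 1.3.** Let $2\le t<d$.

(a) Suppose that $\mathcal C$ has width at most $t$, degree at most $d$, and a homological obstruction. Then it has a homological obstruction $(\sigma,\tau)$ generated by one element of $\mathrm{CF}^2$ and monomials $x_{\omega_1},\dots,x_{\omega_r}\in\mathrm{CF}^1$, where
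$$r\le|\tau|-1\le t-1,\qquad \tau\subseteq\omega_1\cup\dots\cup\omega_r,\qquad |\sigma\cup\tau|\le d+(t-1)(d-2).$$

(b) There is a code of width $t$ and degree $d$ on $d+(t-1)(d-2)$ neurons that has a disconnected link and whose proper restrictions are all convex. None of its local obstructions is carried by fewer than $t$ elements.

In particular, for codes of degree at most $d\geq3$, the exact bound on the size of a smallest homological obstruction is $d+(d-2)^2$. Obstructions that come from the fundamental group can be much larger.

**Theorem 1.4.** Let $2\le t<d$.

(a) Suppose that $\mathcal C$ has width at most $t$, degree at most $d$, and a local obstruction. Then it has one that is generated by an element of $\mathrm{CF}^2$ and at most $\binom{t+1}3$ elements of $\mathrm{CF}^1$, and that involves at most $d+(d-2)\binom{t+1}3$ neurons.

(b) There are absolute constants $\varepsilon>0$ and $t_0$ such that the following holds for $t\ge t_0$. Some code of width at most $t$ and degree at most $d$ has a local obstruction, but has none carried by fewer than $\varepsilon t^3$ elements and none on fewer than $\varepsilon dt^3$ neurons.

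The proper restrictions of the codes in Theorem 1.4(b) have no local obstructions. We do not claim that they are convex.

| Obstruction sought | Elements of $\mathrm{CF}(J_{\mathcal C})$ | Neurons |
|---|---|---|
| homological | exactly $t$ | exactly $d+(t-1)(d-2)$ |
| arbitrary | $\Theta(t^3)$ | $\Theta(dt^3)$ |

*Table 1. Worst-case size of a smallest local obstruction, for width at most $t$ and degree at most $d$, where $2\le t<d$.*

In computational statements the input is the list $\mathrm{CF}(J_{\mathcal C})$, and $s$ denotes its length as a string.

**Corollary 1.5.** For codes of width at most $t$, the existence of a homological obstruction can be decided in time $2^{O(t)}s^{t+O(1)}$. For each fixed $t$, the existence of a local obstruction can be decided in polynomial time.

Without a bound on the width, the latter problem is undecidable [5].

**The cost of a signature.** To prove that signatures do not exist, we adopt a broad definition.

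**Definition 1.6.** A *signature of non-convexity* is any property of canonical forms that no convex code has. It *detects* a code if the code has the property. It is *efficient* if it can be tested in polynomial time. It is *certifiable* if it lies in $\mathsf{NP}$, that is, if it is witnessed by certificates of polynomial size that can be checked in polynomial time.

The signatures A-1 through A-4 of [9] are efficient. The next theorem identifies the monomial degree at which A-2 stops being complete.

**Theorem 1.7.**

(a) Suppose that every monomial in $\mathrm{CF}^1$ has degree at most two. Then $\mathcal C$ has a local obstruction if and only if it has a CF-detectable one. It has a disconnected link if and only if it satisfies A-2.

(b) Consider codes that satisfy C-1, have $|\mathrm{CF}^2|=1$, and have only monomials of degree at most three in $\mathrm{CF}^1$. Unless $\mathsf P=\mathsf{NP}$, no efficient signature detects all such codes that have a disconnected link. Under the Exponential Time Hypothesis, no signature detecting them all can be tested in time $g(t)s^{o(t)}$, where $t$ is the width and $g$ is computable.

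Under that hypothesis, the exponent in Corollary 1.5 is therefore optimal up to a constant factor. A disconnected link does have a short certificate, namely the pair $(\sigma,\tau)$. Our last result shows that one should not expect such certificates for intermediate homology, even when the pair is known.

**Theorem 1.8.** Consider codes for which $\mathrm{CF}^1$ consists of quadratic monomials and $\mathrm{CF}^2$ has a single element. Let $L$ be the link of that element.

(a) Unless $\mathsf P=\mathsf{NP}$, no efficient signature detects all such codes for which $L$ has intermediate homology.

(b) Unless the polynomial hierarchy collapses to its second level, no certifiable signature detects all such codes for which $L$ is homotopy equivalent to a sphere of intermediate dimension.

**Relation to earlier work.** Local obstructions were characterized through intersections of facets in [8], where Hochster's formula is also used to find them. That characterization does not bound the size of an obstruction in terms of the canonical form. Theorem 1.3(a) resembles the topological Helly theorem. However, the links $L(\sigma,\tau)$ for fixed $\tau$ are not closed under intersection, so that theorem does not apply directly. The other main question of [9], on max intersection-complete codes, was answered in [18].

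Deciding convexity is NP-hard [14]. Deciding whether a given homology group of a clique complex is nonzero is NP-hard [1], and is PSPACE-complete in characteristic zero [17]. These results do not imply Theorem 1.8, because a signature may accept any non-convex code, whatever its homology. A lower bound must separate codes with homology from codes that have convex realizations, and constructing these realizations is the main task in Section 4.

Our codes extend the construction of Chen, Frick and Shiu [5], in which the apex is removed from a cone. Our realizations are convex union representations in the sense of Jeffs and Novik [13]; see [13, Section 8] for earlier constructions of such representations.

### 1.3 Examples illustrating main results

**Example 1.9** (Theorem 1.3(b), with $t=3$ and $d=4$). Consider the code on eight neurons with
$$\mathrm{CF}(J_{\mathcal C})=\{x_1(1-x_2)(1-x_3)(1-x_4),\ \ x_2x_3x_5x_6,\ \ x_2x_4x_7x_8\}.$$
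The link $L(1,234)$ is a full triangle, so there is no CF-detectable obstruction. Using one monomial gives $L(156,234)$ or $L(178,234)$, and both are paths. Using both gives $L(15678,234)$, which is the disjoint union of the vertex $2$ and the edge $34$. The code is not convex, but it becomes convex when any neuron is deleted.

**Example 1.10** (Theorem 1.3(a)). The non-convex code of [15], which is Example 1.11(b) of [9], has width two. Its only canonical form element with $|\tau|=2$ is $x_1(1-x_3)(1-x_4)$, and
$$\mathrm{CF}^1=\{x_1x_2x_4,\ x_1x_2x_5,\ x_1x_3x_5\}.$$
By Lemma 2.1 below, a code of width two with a local obstruction has a homological one. Theorem 1.3(a) would then give a monomial in $\mathrm{CF}^1$ divisible by $x_3x_4$. There is none, so we recover the fact that this code has no local obstructions.

## 2 Detecting local obstructions

### 2.1 Reduction to minimal covers

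Although $\sigma$ need not come from a single element of the canonical form, we can always arrange that $\tau$ does.

**Lemma 2.1.** Suppose that $\mathcal C$ has a local obstruction whose neurons lie in $S$. Then it has a local obstruction $(\sigma,\tau)$ with $\sigma\cup\tau\subseteq S$ such that $f_{\sigma_0,\tau}\in\mathrm{CF}^2$ for some $\sigma_0\subseteq\sigma$. The same statement holds for homological obstructions.

*Proof.* Among the obstructions of the given kind inside $S$, choose $(\sigma,\tau)$ with $|\tau|$ smallest. Suppose that $\tau'=\tau\setminus\{v\}$ covers $\sigma$ for some $v\in\tau$. Then $\tau'$ also covers the face $\sigma\cup\{v\}$, so the complexes
$$A=L(\sigma,\tau'),\qquad B=L(\sigma\cup\{v\},\tau')$$
both have vertices. The link $L(\sigma,\tau)$ is the union of $A$ and the cone $v*B$, which meet in $B$. It is therefore contractible if $A$ and $B$ are contractible, and acyclic if they are acyclic.

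Hence one of $A,B$ is non-contractible, or non-acyclic in the homological case. Its vertex set still covers the corresponding face, since a codeword containing that face meets $\tau'$ only in vertices of the link. This gives an obstruction of the same kind with smaller $|\tau|$, a contradiction.

Thus no proper subset of $\tau$ covers $\sigma$. Choose $\sigma_0\subseteq\sigma$ minimal among the sets covered by $\tau$. Any set covering $\sigma_0$ covers $\sigma$, so $(\sigma_0,\tau)$ is a minimal covering pair. ∎

**Lemma 2.2.** Let $(\sigma,\tau)$ be an RF relationship.

(a) Every non-face contained in $\sigma\cup\tau$ has at least two elements in $\tau$.

(b) If $\sigma_0\subseteq\sigma'\subseteq\sigma$ and $\tau$ covers $\sigma_0$, then $(\sigma',\tau)$ is an RF relationship.

*Proof.* Both statements follow because $\sigma\cup\{i\}$ is a face for each $i\in\tau$. ∎

*Proof of Theorem 1.7(a).* Let $(\sigma,\tau)$ be an RF relationship. By Lemma 2.2(a) and the degree assumption, every minimal non-face inside $\sigma\cup\tau$ lies in $\tau$. Hence, for all $\sigma'\subseteq\sigma$ and $\tau'\subseteq\tau$, the link $L(\sigma',\tau')$ is the subcomplex of $L(\sigma,\tau)$ induced on $\tau'$. Applied to the obstruction in Lemma 2.1, this shows that $(\sigma_0,\tau)$ is a CF-detectable obstruction.

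Now suppose that $L(\sigma,\tau)$ is disconnected. Choose $f_{\sigma',\tau'}\in\mathrm{CF}^2$ dividing $f_{\sigma,\tau}$. For each $i\in\tau$, some codeword contains $\sigma\cup\{i\}$, and this codeword contains some $j\in\tau'$. The vertices $i$ and $j$ are equal or adjacent in $L(\sigma,\tau)$. So $\tau'$ meets every component, and $L(\sigma',\tau')$ is disconnected. Both converses are immediate. ∎

### 2.2 Homological obstructions

We need a standard consequence of two facts about Stanley–Reisner rings.

**Lemma 2.3.** Let $\Lambda$ be a simplicial complex on a nonempty set $W$, and let $\Bbbk$ be a field. If $\tilde H_j(\Lambda;\Bbbk)\neq0$, then $W$ is a union of $|W|-j-1$ minimal non-faces of $\Lambda$.

*Proof.* Put $r=|W|-j-1$. Hochster's formula [16, Corollary 5.12] gives
$$\beta_{r,W}(\Bbbk[\Lambda])=\dim\tilde H^{j}(\Lambda;\Bbbk)\ne0.$$
The Taylor resolution [16, Section 6.1] is a free resolution of $\Bbbk[\Lambda]$ whose $r$th module has generators in the degrees $\operatorname{lcm}(x_{\nu_1},\dots,x_{\nu_r})$, for distinct minimal non-faces $\nu_1,\dots,\nu_r$. One of these degrees must therefore be $x_W$. ∎

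We apply this lemma to a complex that also includes neurons of $\sigma$. For a minimal choice of these neurons, each one raises both $|W|$ and $j$ by one, so their number drops out of the bound.

*Proof of Theorem 1.3(a).* Take a homological obstruction $(\sigma,\tau)$ and a set $\sigma_0$ as in Lemma 2.1. Work over a field $\Bbbk$ for which $L(\sigma,\tau)$ is not acyclic. Choose $\rho\subseteq\sigma\setminus\sigma_0$ inclusion-minimal such that $L(\sigma_0\cup\rho,\tau)$ is not acyclic, and choose $k\ge0$ with
$$\tilde H_k(L(\sigma_0\cup\rho,\tau))\ne0.$$
By Lemma 2.2(b), $(\sigma_0\cup\rho,\tau)$ is a homological obstruction. We show that it has the required form.

Let $\Lambda=L(\sigma_0,\tau\cup\rho)$, and let $\Lambda_p$ consist of its faces with at most $p$ elements in $\rho$. Order the vertices so that $\tau$ comes first. The augmented chain complexes then satisfy
$$\tilde C_\bullet(\Lambda_p)/\tilde C_\bullet(\Lambda_{p-1})\ \cong\bigoplus_{\rho'\subseteq\rho,\ |\rho'|=p}\tilde C_{\bullet-p}\big(L(\sigma_0\cup\rho',\tau)\big),$$
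where $\tilde C_\bullet(\Lambda_{-1})=0$. By the minimality of $\rho$, these quotients are exact for $p<|\rho|$. The long exact sequences in homology give
$$\tilde H_{k+|\rho|}(\Lambda)\cong\tilde H_k(L(\sigma_0\cup\rho,\tau))\ne0.$$
By Lemma 2.3, $\tau\cup\rho$ is a union of minimal non-faces $\nu_1,\dots,\nu_r$ of $\Lambda$, where
$$r=(|\tau|+|\rho|)-(k+|\rho|)-1=|\tau|-k-1.$$

Each $\sigma_0\cup\nu_j$ contains a minimal non-face $\omega_j$ of $\Delta$. The set $\omega_j\setminus\sigma_0$ is a non-face of $\Lambda$ contained in $\nu_j$, so it equals $\nu_j$. Thus $\tau\subseteq\bigcup_j\omega_j$, and $f_{\sigma_0,\tau},x_{\omega_1},\dots,x_{\omega_r}$ generate $(\sigma_0\cup\rho,\tau)$.

Finally, $|\sigma_0\cup\tau|\le d$, and Lemma 2.2(a) gives $|\omega_j\setminus\tau|\le d-2$. This proves the bound on the number of neurons. ∎

### 2.3 Arbitrary obstructions

*Proof of Theorem 1.4(a).* Since $t-1\le\binom{t+1}3$, we may assume that $\mathcal C$ has no homological obstruction. Take $(\sigma,\tau)$ and $\sigma_0$ as in Lemma 2.1. A simply connected acyclic complex is contractible, so $L(\sigma,\tau)$ has nontrivial fundamental group.

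For each non-face $\nu\subseteq\tau$ of this link with two or three elements, choose a minimal non-face $\omega_\nu\subseteq\sigma\cup\nu$ of $\Delta$. There are at most $\binom t2+\binom t3=\binom{t+1}3$ such sets $\nu$. Let $(\sigma',\tau)$ be generated by $f_{\sigma_0,\tau}$ and the $x_{\omega_\nu}$.

Since $\sigma'\subseteq\sigma$, we have $L(\sigma',\tau)\supseteq L(\sigma,\tau)$. Each $\nu$ remains a non-face, because $\omega_\nu\subseteq\sigma'\cup\nu$. The two links therefore have the same 2-skeleton, and hence the same fundamental group. Lemma 2.2 shows that $(\sigma',\tau)$ is a local obstruction and that each monomial contributes at most $d-2$ new neurons. ∎

*Proof of Corollary 1.5.* List the pairs generated by one element of $\mathrm{CF}^2$ and at most $t-1$ monomials. For each pair, compute its link from $\mathrm{CF}^1$, check that every element of $\tau$ is a vertex, and compute the integral homology. There are $O(s^t)$ pairs, and each link has at most $2^t$ faces. Theorem 1.3(a) shows that this test is complete.

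For fixed $t$, use up to $\binom{t+1}3$ monomials, together with a finite table of the contractible complexes on at most $t$ vertices. Theorem 1.4(a) then applies. ∎

## 3 Codes with large local obstructions

### 3.1 Codes with one covering relation

All our lower bounds use the following construction. Let $Z,\tau,N$ be disjoint sets of neurons, with $Z\ne\emptyset$ and $|\tau|\ge2$. Let $\mathcal M$ be an antichain of subsets of $\tau\cup N$, each of size at least two, such that **no member of $\mathcal M$ meets $\tau$ in exactly one element**.

Define $\mathcal C(Z,\tau,\mathcal M)$ to consist of the sets $c\subseteq Z\cup\tau\cup N$ such that

- $c$ contains no member of $\mathcal M$, and
- if $Z\subseteq c$, then $c$ meets $\tau$.

Let $\Gamma$ be the complex on $\tau\cup N$ with minimal non-faces $\mathcal M$. For a face $\rho\subseteq N$ of $\Gamma$, put
$$\Gamma_\rho=\{\omega\subseteq\tau:\rho\cup\omega\in\Gamma\}.$$

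**Lemma 3.1.** Let $\mathcal C=\mathcal C(Z,\tau,\mathcal M)$.

(a) We have $\mathrm{CF}^1=\{x_\mu:\mu\in\mathcal M\}$ and $\mathrm{CF}^2=\{f_{Z,\tau}\}$.

(b) For every face $\rho\subseteq N$, the pair $(Z\cup\rho,\tau)$ is an RF relationship with link $\Gamma_\rho$. The neurons of any local obstruction include $Z\cup\rho\cup\tau$ for some $\rho$ with $\Gamma_\rho$ non-contractible.

(c) Suppose that $\Gamma$ is the nerve of open convex subsets $V_i$ of an open convex set $X$, and that $X=\bigcup_{i\in\tau}V_i$. Then $\mathcal C$ is convex.

*Proof.* (a) Suppose that $c$ misses $\tau$ and contains no member of $\mathcal M$. The assumption on $\mathcal M$ implies that $c\cup\{i\}$ is a codeword for every $i\in\tau$. Hence $\Delta(\mathcal C)$ is the join $2^Z*\Gamma$, which determines $\mathrm{CF}^1$.

If $\tau'$ covers a face $\sigma$, then $\sigma$ is not a codeword. Thus $Z\subseteq\sigma$ and $\sigma\cap\tau=\emptyset$. Each $\sigma\cup\{i\}$ with $i\in\tau$ is a codeword, so $\tau\subseteq\tau'$. Since $\tau$ does cover the face $Z$, the only element of $\mathrm{CF}^2$ is $f_{Z,\tau}$.

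(b) The first statement follows from the description of $\Delta(\mathcal C)$ and the assumption on $\mathcal M$. The second follows from (a) and Lemma 2.1.

(c) Intersecting with a large open ball, we may assume that $X$ is bounded. Put $V_i=X$ for $i\in Z$, and let $\mathcal D$ be the convex code realized by all the $V_i$. Every nonempty word of $\mathcal D$ is a face of $2^Z*\Gamma$ that meets $\tau$. Therefore
$$\mathcal D\subseteq\mathcal C\subseteq2^Z*\Gamma=\Delta(\mathcal D),$$
and Theorem 1.1(b) applies. ∎

### 3.2 Sharpness for homology

*Proof of Theorem 1.3(b).* Let $|Z|=d-t$ and $\tau=\{a,b_1,\dots,b_{t-1}\}$. Let $N$ be the disjoint union of sets $N_1,\dots,N_{t-1}$, each of size $d-2$, and put
$$\mathcal M=\{N_i\cup\{a,b_i\}:1\le i\le t-1\}.$$
By Lemma 3.1(a), the code $\mathcal C(Z,\tau,\mathcal M)$ has the stated width, degree and number of neurons. The link $\Gamma_N$ is the disjoint union of the vertex $a$ and the simplex on the $b_i$.

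It suffices to prove convexity after deleting one neuron. If that neuron is in $Z\cup\tau$, the restricted canonical form contains only monomials. The restriction is then a simplicial complex, and Theorem 1.1(a) applies.

If the neuron is in $N_i$, then $b_i$ occurs in no remaining monomial, so it lies in every facet. Each intersection of facets is then a face containing $b_i$, and all remaining canonical form elements vanish on it. Theorem 1.1(a) applies again.

Consequently, every local obstruction involves all the neurons. The canonical form has $t$ elements, and each contains a neuron that occurs in no other. All $t$ are therefore needed to carry an obstruction. ∎

### 3.3 Sharpness for the fundamental group

We construct an acyclic complex on at most $t$ vertices that is not simply connected, together with $\Omega(t^3)$ simplices. Adding any nonempty collection of these simplices will make the complex contractible.

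**Lemma 3.2.** There is a finite acyclic complex $K$ with nontrivial fundamental group whose minimal non-faces all have three elements.

*Proof.* The presentation complex of $\langle a,b\mid a^5b^{-3},\ b^3(ab)^{-2}\rangle$ is acyclic and is not simply connected [12, Example 2.38]. Triangulate it.

If its graph is not complete, choose non-adjacent vertices $u,v$ with a common neighbor $w$. Add the edge $uv$ and the triangle $uvw$. This is an elementary expansion, so it preserves the homotopy type. Repeating this step gives a two-dimensional complex $K$ with complete graph.

A minimal non-face of $K$ has three or four elements. The boundary of one with four elements would be a nonzero 2-cycle, which is impossible in an acyclic two-dimensional complex. ∎

Fix such a complex $K$, with $\kappa$ vertices. Let $q\ge\kappa$ be a prime, and identify the vertex set of $K$ with a subset $V\subseteq\mathbb F_q$. Put $\tau=V\times\mathbb F_q$, let $\pi:\tau\to V$ be the projection, and define
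$$B=\{\omega\subseteq\tau:\pi(\omega)\in K\}.$$

We choose the simplices by the Reed–Solomon construction. For each of the $q^3$ polynomials $p$ over $\mathbb F_q$ of degree at most two, let
$$S_p=\{(v,p(v)):v\in V\}.$$
If $p\neq p'$, then $|S_p\cap S_{p'}|\le2$.

**Lemma 3.3.** The complex $B$ is homotopy equivalent to $K$. For every nonempty set $P$ of these polynomials, the complex
$$B_P=B\cup\bigcup_{p\in P}2^{S_p}$$
is contractible.

*Proof.* The subcomplex $K_p=B\cap2^{S_p}$ is a copy of $K$. The map $(v,y)\mapsto(v,p(v))$ is a simplicial retraction of $B$ onto $K_p$. The union of any face with its image is again a face of $B$. The straight-line homotopy therefore makes $K_p$ a strong deformation retract of $B$. This proves the first statement, and it shows that $B_{\{p\}}$ deformation retracts onto the simplex $2^{S_p}$.

Suppose that $B_P$ is contractible and $p\notin P$. The sets $S_p\cap S_{p'}$ with $p'\in P$ have at most two elements, so they belong to $B$. Hence $B_P\cap2^{S_p}=K_p$, which is connected and acyclic. The union $B_{P\cup\{p\}}$ is simply connected by van Kampen's theorem and acyclic by the Mayer–Vietoris sequence. It is therefore contractible. ∎

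*Proof of Theorem 1.4(b).* Let $t\ge t_0=2\kappa^2$. By Bertrand's postulate, there is a prime $q$ with $t/(2\kappa)<q\le t/\kappa$. Then $q\geq\kappa$ and $|\tau|=\kappa q\le t$.

Let $|Z|=1$. Let $N$ be the disjoint union of sets $N_p$ of size $d-3$, one for each polynomial $p$. Call a triple $T\subseteq\tau$ *bad* if $\pi(T)\notin K$. By Lemma 3.2, the faces of $B$ are exactly the sets with no bad triple. By interpolation, each bad triple lies in exactly one $S_p$.

For each bad triple $T\subseteq S_p$, put the following sets in $\mathcal M$:
$$T\cup N_p,\qquad T\cup\{u\}\quad(u\in\tau\setminus S_p).$$
They form an antichain, and each has at least three elements in $\tau$. By Lemma 3.1(a), the resulting code has width at most $t$ and degree at most $d$.

Every $\rho\subseteq N$ is a face. A subset of $\tau$ that contains a bad triple $T\subseteq S_p$ belongs to $\Gamma_\rho$ exactly when it lies in $S_p$ and $N_p\not\subseteq\rho$. Thus
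$$\Gamma_\rho=B\cup\bigcup_{p:\ N_p\not\subseteq\rho}2^{S_p}.$$
By Lemma 3.3, this complex is non-contractible exactly when $\rho=N$.

Lemma 3.1(b) now shows that a local obstruction exists and that every local obstruction involves all of $N$. Each element of the canonical form meets at most one $N_p$, so at least $q^3$ elements are needed to carry an obstruction. Also $|N|=(d-3)q^3\ge dq^3/2$. We may take $\varepsilon=1/(16\kappa^3)$. ∎

## 4 Limits of efficient signatures

### 4.1 Disconnected links

*Proof of Theorem 1.7(b).* Let $G$ be a graph and let $2\le r\le|V(G)|$. We construct a code that has a disconnected link if $G$ has an $r$-clique, and is convex otherwise.

Take $|Z|=1$ and $\tau=\{a,b_1,\dots,b_r\}$. Let $N=N_1\cup\dots\cup N_r$, where $N_i=\{i\}\times V(G)$. Call distinct elements $(i,v),(j,w)\in N$ *compatible* if $i\ne j$ and $vw$ is an edge of $G$, and *incompatible* otherwise. Let $\mathcal M$ consist of the incompatible pairs and the triples
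$$\{u,a,b_i\}\qquad(1\le i\le r,\ u\in N_i).$$
Lemma 3.1(a) gives the canonical form in polynomial time. The code has width $r+1$, and it satisfies C-1 because $\tau\in\Gamma$.

An $r$-clique of $G$ gives a face $\rho\subseteq N$ that meets every $N_i$. The vertex $a$ is then isolated in $\Gamma_\rho$, so the code has a disconnected link.

Suppose that $G$ has no $r$-clique. For $u\in N$, put
$$O_u=\{z\in\mathbb R^N: z_u>0,\ \ z_{u'}<0\text{ for all }u'\text{ incompatible with }u\}.\tag{1}$$
A collection of these sets has a common point exactly when its indices are pairwise compatible. In $X=\mathbb R^r\times\mathbb R^N$, with coordinates $(y,z)$, define the open convex sets
$$V_a=\Big\{\sum_jy_j<1\Big\},\qquad V_{b_i}=\{y_i>0\},\qquad V_u=\Big\{\sum_{j\ne i}y_j>1,\ z\in O_u\Big\}\quad(u\in N_i).$$
The sets indexed by $\tau$ cover $X$. Each member of $\mathcal M$ indexes an empty intersection.

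Conversely, let $\omega\in\Gamma$ and put $I=\{i:\omega\cap N_i\ne\emptyset\}$. Since there is no $r$-clique, $|I|<r$. Choose a point $z$ lying in $O_u$ for every $u\in\omega\cap N$.

- If $a\notin\omega$, take $y=(2,\dots,2)$.
- If $a\in\omega$, then $b_i\notin\omega$ for $i\in I$. Take $y_i=-1$ for $i\in I$, and $y_j=(|I|+\tfrac12)/(r-|I|)$ for $j\notin I$. Then $\sum_jy_j=\tfrac12$, and $\sum_{j\ne i}y_j=\tfrac32$ for $i\in I$.

In both cases, $(y,z)$ lies in all the sets indexed by $\omega$. The nerve is therefore $\Gamma$, and the code is convex by Lemma 3.1(c).

Any signature as in the theorem thus decides whether $G$ has an $r$-clique. This problem is NP-hard. Under the Exponential Time Hypothesis, it cannot be solved in time $g(r)|V(G)|^{o(r)}$ for any computable $g$ [6]. Since $s$ is polynomial in $|V(G)|$ and $t=r+1$, both claims follow. ∎

### 4.2 Intermediate homology

We encode a formula by boxes on the boundary of a cube. If the formula is unsatisfiable, the boxes cover this sphere. A unique solution leaves one corner uncovered, and projection from that corner produces a cover of a convex set.

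Let $\varphi$ be a formula in conjunctive normal form (CNF) with $m\ge3$ variables and at least one clause. Assume that no clause mentions a variable twice. Define a complex $K_\varphi$ whose vertices are the pairs $(\gamma,\ell)$, where $\gamma$ is a clause and $\ell$ is a literal not in $\gamma$. Its minimal non-faces are the pairs $\{(\gamma,\ell),(\gamma',\ell')\}$ for which
$$\ell'=\neg\ell,\qquad\text{or}\qquad \ell\in\gamma',\qquad\text{or}\qquad\ell'\in\gamma.\tag{2}$$

To represent $K_\varphi$, fix any assignment $\alpha$. Put $Q=[0,1]^m$ and $\delta=1/(4m)$. For a literal $\ell$, write $z_\ell$ for the coordinate belonging to its variable, and set
$$(I_\ell,e_\ell)=\begin{cases}([0,\tfrac12],\ 0)&\text{if }\alpha\text{ makes }\ell\text{ true},\\ ([\delta,1],\ 1)&\text{otherwise}.\end{cases}$$
Thus $I_\ell$ and $I_{\neg\ell}$ overlap and cover $[0,1]$, and $e_\ell\in I_\ell\setminus I_{\neg\ell}$. Define the nonempty boxes
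$$A_{\gamma,\ell}=\{z\in Q: z_\ell=e_\ell,\ \ z_\lambda\in I_{\neg\lambda}\text{ for all }\lambda\in\gamma\}\subseteq\partial Q.$$
We say that an assignment $\beta$ *fits* $z$ if $z_\lambda\in I_\lambda$ for every literal $\lambda$ that $\beta$ makes true. Every point of $Q$ has a fitting assignment.

**Lemma 4.1.** The nerve of the boxes $A_{\gamma,\ell}$ is $K_\varphi$. A point $z\in\partial Q$ lies in their union if and only if some assignment fitting $z$ violates $\varphi$.

*Proof.* Axis-parallel boxes have a common point exactly when they meet in pairs. Each side of one of our boxes has the form $[0,1]$, $I_\ell$ or $\{e_\ell\}$. In a given coordinate, two sides are disjoint exactly when one is $\{e_\ell\}$ and the other is $\{e_{\neg\ell}\}$ or $I_{\neg\ell}$. This gives condition (2).

If $z\in A_{\gamma,\ell}$, we can make all literals of $\gamma$ false and extend this to an assignment fitting $z$. Conversely, suppose that $\beta$ fits $z\in\partial Q$ and violates a clause $\gamma$. Choose a literal $\ell$ with $z_\ell=e_\ell$. Since $e_\ell\notin I_{\neg\ell}$, the assignment $\beta$ makes $\ell$ true. Hence $\ell\notin\gamma$ and $z\in A_{\gamma,\ell}$. ∎

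By the nerve theorem for polytopes [3, Section 10], $K_\varphi$ is homotopy equivalent to the union of the boxes.

**Proposition 4.2.**

(a) If $\varphi$ is unsatisfiable, then $K_\varphi$ is homotopy equivalent to $S^{m-1}$.

(b) If $\varphi$ has exactly one satisfying assignment, then $K_\varphi$ is the nerve of a family of open convex sets with convex union.

*Proof.* (a) By Lemma 4.1, the union of the boxes is $\partial Q$.

(b) Take $\alpha$ to be the satisfying assignment. Cut off the corner at the origin by setting
$$P=Q\cap\Big\{\sum_jz_j\ge\tfrac14\Big\},\qquad F=P\cap\Big\{\sum_jz_j=\tfrac14\Big\},\qquad D=P\cap\partial Q.$$
Then $F$ is a facet of the polytope $P$, and $D$ is the union of its other facets. Every $z\in D$ has a coordinate that is at least $\delta$, so some assignment other than $\alpha$ fits $z$. By Lemma 4.1, the sets $A_{\gamma,\ell}\cap P$ have union $D$.

We claim that their nerve is still $K_\varphi$. Consider a nonempty intersection of the original boxes, one of which is $A_{\gamma,\ell}$. Some literal $\lambda\in\gamma$ is true under $\alpha$. In the coordinate $z_\lambda$, the side of the intersection lies in $I_{\neg\lambda}=[\delta,1]$. That side is therefore $[\delta,1]$, $[\delta,\tfrac12]$ or $\{1\}$. So the intersection contains a point with $z_\lambda\ge\tfrac12$, and this point lies in $P$.

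Now form the Schlegel diagram of $P$ at $F$ [20, Section 5.2]. Central projection from a point just beyond $F$ maps $D$ bijectively onto $F$, and it preserves convexity within each facet. Each $A_{\gamma,\ell}\cap P$ lies in one facet. The images are therefore compact convex sets with union $F$ and nerve $K_\varphi$.

Finally, as in [13, Proposition 4.2], replace these sets by their open $\eta$-neighborhoods in the affine span of $F$. By compactness, the nerve is unchanged for small $\eta>0$. The union is the $\eta$-neighborhood of $F$, which is convex. ∎

Let $K$ be a complex on at least two vertices whose minimal non-faces are all pairs. Write $\mathcal C_K$ for the code of Section 3.1 with $|Z|=1$, $N=\emptyset$ and $\Gamma=K$. It has the form required in Theorem 1.8, with $L=K$.

Any homology of $K$ in positive degree is intermediate. Indeed, the only complex on $\tau$ with homology in degree at least $|\tau|-2$ is the hollow simplex, whose minimal non-face is $\tau$ itself.

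*Proof of Theorem 1.8(a).* Let $\psi$ be a CNF formula in variables $y_1,\dots,y_h$, with $h\geq1$. After simplifying, assume that no clause mentions a variable twice. Introduce variables $u,v$, and let $\varphi$ have the clauses
$$u\vee\neg v,\qquad \neg u\vee v,\qquad u\vee\neg y_j\ \ (1\le j\le h),\qquad \neg u\vee\gamma\ \ (\gamma\text{ a clause of }\psi).$$
The solutions of $\varphi$ are the all-false assignment $\alpha$, together with the solutions of $\psi$ extended by making $u$ and $v$ true.

If $\psi$ is unsatisfiable, then $\mathcal C_{K_\varphi}$ is convex by Proposition 4.2(b) and Lemma 3.1(c).

If $\psi$ is satisfiable, consider the part of $\partial Q$ left uncovered by the boxes for $\alpha$. By Lemma 4.1, it contains the origin and a vertex with $z_u=1$. It contains no point with $z_u=\tfrac12$, since some assignment with $u\ne v$ fits such a point. The uncovered part is therefore disconnected. Alexander duality gives $\tilde H_{m-2}(K_\varphi;\mathbb Q)\neq0$, where $m-2=h\ge1$.

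An efficient signature as in the theorem would thus decide satisfiability. ∎

*Proof of Theorem 1.8(b).* We use the Valiant–Vazirani theorem [19]; see also [2, Chapter 17]. It gives a randomized polynomial-time map from CNF formulas $\psi$ in $h$ variables to CNF formulas $\varphi$ with two properties:

- If $\psi$ is unsatisfiable, then $\varphi$ is always unsatisfiable.
- If $\psi$ is satisfiable, then $\varphi$ has exactly one solution with probability at least $1/(8h)$.

We simplify the clauses and add three new variables fixed by unit clauses. This preserves the number of solutions and ensures that $K_\varphi$ is defined.

Take independent outputs $\varphi_1,\dots,\varphi_{16h}$ and form the join
$$K=K_{\varphi_1}*\dots*K_{\varphi_{16h}}.$$
The minimal non-faces of $K$ are those of its factors. So the canonical form of $\mathcal C_K$ can be written down in polynomial time.

If $\psi$ is unsatisfiable, then every factor is homotopy equivalent to a sphere of positive dimension, and so is $K$.

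If $\psi$ is satisfiable, then with probability at least $1-e^{-2}>2/3$ some $\varphi_i$ has exactly one solution. In that event, represent $K_{\varphi_i}$ by open convex sets with convex union $X_i$, using Proposition 4.2(b). For $j\neq i$, represent $K_{\varphi_j}$ by open convex sets in a Euclidean space $X_j$, as in (1). Pull all these sets back to $X=\prod_jX_j$. Their nerve is $K$, and the sets from the $i$th factor cover $X$. Hence $\mathcal C_K$ is convex by Lemma 3.1(c).

Suppose that a certifiable signature as in the theorem exists. It holds for $\mathcal C_K$ with probability one when $\psi$ is unsatisfiable, and with probability less than $1/3$ when $\psi$ is satisfiable. This is an Arthur–Merlin protocol for unsatisfiability: Arthur chooses the formulas $\varphi_i$, and Merlin supplies a certificate for the signature. Thus $\mathsf{coNP}\subseteq\mathsf{AM}$, which implies that the polynomial hierarchy collapses to its second level [4]. ∎
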